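# INDEFINITE VERSUS SEMIDEFINITE DIAGONAL BLOCKS IN CONSTRAINT PRECONDITIONERS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Regularized saddle point systems with coefficient matrix $\begin{bmatrix}A&B^T\\ B&-C\end{bmatrix}$ are considered, where $B\in\mathbb R^{m\times n}$ and $C$ is positive semidefinite. A constraint preconditioner replaces $A$ by a symmetric matrix $G$. In [*SIAM J. Matrix Anal. Appl.*, 29 (2007), pp. 672–684], Dollar shows that $G$ need not be positive definite. We ask how many projected conjugate gradient iterations an indefinite diagonal $G$ can save over the best positive semidefinite diagonal choice, in exact arithmetic and for worst-case right-hand sides. Suppose that $G$ has $\nu$ negative entries and reduced condition number $\kappa>1$, and that deleting these entries enlarges the reduced preconditioner by a factor of at most $\chi$. On the worst such problems, the best semidefinite choice needs $\nu\log\chi/\log\frac{\sqrt\kappa+1}{\sqrt\kappa-1}+O(\log\log\chi)$ iterations as $\chi\to\infty$ with $\nu$, $\kappa$, and the tolerance fixed, whereas $G$ needs $O(1)$. For $\kappa=1$ we determine the worst case exactly. Finally, for almost every $B$ with $1\le m\le n-2$ and every such $C$, there is a positive definite $A$ for which one negative entry gives a reduced condition number arbitrarily close to 1, while every semidefinite diagonal choice makes arbitrarily little progress for $(n-m-1)^2/(2n)$ iterations.

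**Key words.** constraint preconditioning, indefinite linear systems, conjugate gradient method, lower bounds

**AMS subject classifications.** 65F08, 65F10, 15A22

## 1. Introduction

Constrained optimization and mixed finite element methods lead to linear systems whose coefficient matrix $\mathcal A$ is often preconditioned by a matrix $\mathcal P$ of the same form:

$$\mathcal A=\begin{bmatrix}A&B^T\\ B&-C\end{bmatrix},\qquad \mathcal P=\begin{bmatrix}G&B^T\\ B&-C\end{bmatrix}.\tag{1.1}$$

Keller, Gould, and Wathen [14] analyzed these *constraint preconditioners* for $C=0$. For $C\neq0$, the block $G$ was at first taken to be positive definite [11], and also diagonal in [16]. Dollar [9] removed the definiteness assumption, pointing to computations in [10] which suggest that a singular or indefinite $G$ can be advantageous.

We wish to know how large the advantage of indefiniteness can be. The question is only meaningful when the structure of $G$ is prescribed, and we shall take $G$ to be diagonal, as in the experiments of [9]. Indefinite diagonal blocks do arise naturally. For lowest-order Raviart–Thomas elements on triangles, the cotangent quadrature of [4] gives a diagonal $G$ that agrees with the mass matrix on divergence-free fields. Its entry at an interior edge is negative when the two opposite angles sum to more than $\pi$.

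The closest work known to us concerns condition numbers. Optimal diagonal scaling without constraints is studied in [13, 17]; there the scaling has to be positive. Boman, Hendrickson, and Vavasis [5] and Avron et al. [2] approximate finite element matrices by diagonally dominant ones, which also amounts to forbidding negative weights, and the approximation can be poor for distorted elements. A large condition number does not, however, imply a large iteration count: some other diagonal matrix might cluster the eigenvalues or leave only a few large outliers. We have to exclude this for every semidefinite diagonal matrix, however badly scaled. Lower bounds for stationary methods with diagonal scalings appear in [1], but these do not compare definite with indefinite choices.

In section 2, we review the spectral theory and derive an upper bound from the outlier estimates of Axelsson and Lindskog [3]. In section 3, we show that this bound is attained when $G$ reproduces the reduced matrix exactly. In section 4, we show that it also gives the correct leading term of the worst-case iteration count when $G$ is inexact. The constraint matrices in these two sections are specially constructed. In section 5, $B$ and $C$ are prescribed and only $A$ is chosen.

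## 2. Constraint preconditioners

Let the columns of $N$ be a basis of $\{x:Bx\in\operatorname{range}(C)\}$. With $C^+$ denoting the pseudoinverse, set

$$H(X)=N^T(X+B^TC^+B)N .$$

Unsubscripted norms are 2-norms. We shall use the following assumptions.

**A1** $A\in\mathbb R^{n\times n}$ is symmetric and $B\in\mathbb R^{m\times n}$, where $1\le m<n$.

**A2** $C$ is symmetric and positive semidefinite of rank $p$, and $\ker(C)\cap\ker(B^T)=\{0\}$.

**A3** $H(A)$ is positive definite.

A symmetric matrix $G$ is called *admissible* if $H(G)$ is positive definite. The next result is contained in [9, Theorems 3.1 and 4.1] and, for $p=0$, in [14].

**THEOREM 2.1.** *Assume that A1–A3 hold and $G$ is admissible; then the eigenvalues of $\mathcal P^{-1}\mathcal A$ are*

- *the number 1, repeated $2m-p$ times,*
- *the $n-m+p$ eigenvalues of $H(A)z=\lambda H(G)z$.*

We write $\sigma(G)$ for the second group of eigenvalues and $\kappa(G)$ for the ratio of the largest of them to the smallest. The projected preconditioned conjugate gradient method is equivalent to conjugate gradients for $H(A)$ with preconditioner $H(G)$ [8, 10]. For a finite set $S$ of positive numbers, let

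$$E_j(S)=\min_{\deg q\le j,\ q(0)=1}\ \max_{\lambda\in S}|q(\lambda)|,$$

where $q$ is a real polynomial. The relative $H(A)$-norm error after $j$ iterations is at most $E_j(G):=E_j(\sigma(G))$, with equality for some right-hand side [12]. Our object of study is

$$E_j^+=\inf\{E_j(D): D\text{ is diagonal, positive semidefinite, and admissible}\}.$$

For fixed $q$, the maximum of $|q|$ over $\sigma(D+tI)$ is continuous at $t=0$. It therefore suffices to consider positive definite $D$ when bounding $E_j^+$ from below.

For diagonal $G$, let $G_+$ be obtained by replacing the negative entries with zeros. The largest eigenvalue $\chi(G)$ of $H(G)^{-1}H(G_+)$ measures the cancellation that these entries produce. We shall also use the following assumption.

**B1** $G$ is diagonal and admissible, has at most $\nu$ negative entries, and satisfies $\kappa(G)\le\kappa$ and $\chi(G)\le\chi$, where $\chi>1$.

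Let $\Phi_j(\nu,\kappa,\chi)$ be the supremum of $E_j^+$ over all problems, of any size, that satisfy A1–A3 and possess a $G$ satisfying B1. We denote the Chebyshev polynomials by $T_j$ and put

$$a=\frac{\chi+1}{\chi-1},\qquad \rho=\frac{\sqrt\kappa-1}{\sqrt\kappa+1}.$$

The usual Chebyshev bound gives $E_j(G)\le2\rho^j$. The argument of [3] gives a bound for $G_+$.

**THEOREM 2.2.** *Assume that A1–A3 and B1 hold; then $G_+$ is admissible, and*

- *if $\kappa=1$, then $E_j(G_+)\le1/T_j(a)$ for all $j$, and $E_{\nu+1}(G_+)=0$,*
- *if $\kappa>1$, then $E_j(G_+)\le2(\kappa\chi)^\nu\rho^{\,j-\nu}$ for $j\ge\nu$.*

*Proof.* We have $H(G)\preceq H(G_+)\preceq\chi H(G)$, and $H(G_+)-H(G)$ has rank at most $\nu$. Let $\sigma(G)\subset[\mu,\kappa\mu]$. By the Courant–Fischer theorem, $\sigma(G_+)\subset[\mu/\chi,\kappa\mu]$, and at most $\nu$ of its members $\lambda_i$ lie below $\mu$. The first assertion follows. For the second, multiply the factors $1-\lambda/\lambda_i$ by the scaled Chebyshev polynomial of degree $j-\nu$ for $[\mu,\kappa\mu]$. Each factor has modulus at most $\kappa\chi$ on this interval. □

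Our lower bounds require three lemmas.

**LEMMA 2.3.** *Let $S=\{s_0<\dots<s_j\}\subset(0,\infty)$; then $E_j(S)\ge1/\Lambda(S)$, where*

$$\Lambda(S)=\sum_{i=0}^j\prod_{l\ne i}\frac{s_l}{|s_l-s_i|}.$$

*If $s_{i+1}\ge Ls_i$ for all $i$, where $L>1$, then $E_j(S)\ge(1-1/L)^{j+1}$.*

*Proof.* Lagrange interpolation gives $1=q(0)\le\Lambda(S)\max_S|q|$. Under the additional hypothesis, the $i$th term of $\Lambda(S)$ is at most $(1-1/L)^{-j}L^{-i}$, and we sum over $i$. □

The other two lemmas carry examples with $C=0$ over to small $C$ of any rank. When $B$ has full row rank, the columns of $Z$ will be a basis of $\ker(B)$, and $\sigma_0(D)$ will denote the eigenvalues of $Z^TAZu=\lambda Z^TDZu$.

**LEMMA 2.4.** *Let $B$ have full row rank, let $G$ be diagonal, and let $R\succeq0$ and $\kappa>1$. Assume that $Z^T((\kappa-1)G-R)Z\succ0$; then there are $\alpha,\delta>0$ such that*

$$A=G+R+\alpha B^TB$$

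*is positive definite and, for every $C\succeq0$ with $\|C\|\le\delta$, $G$ is admissible and $\sigma(G)\subset[1,\kappa]$. If also $\chi>1$ and $Z^T(\chi G-G_+)Z\succ0$, then $\delta$ can be chosen so that $\chi(G)\le\chi$.*

*Proof.* If $Z^TXZ\succ0$, then $X+tB^TB\succ0$ for all large $t$ [6]. Taking $X=G+R$ provides $\alpha$, and clearly $H(A)\succeq H(G)$. For $x\in\operatorname{range}(N)$, we have $x^TB^TC^+Bx\ge\|Bx\|^2/\delta$. Taking $X=G$, $\kappa G-A$, and $\chi G-G_+$ in turn shows that $H(G)$, $\kappa H(G)-H(A)$, and $\chi H(G)-H(G_+)$ are positive definite when $\delta$ is small. □

Stewart [19] and Todd [20] proved that, for $B$ of full row rank,

$$\omega_B=\sup\{\|(BD^{-1}B^T)^{-1}BD^{-1}\|: D\succ0\text{ diagonal}\}$$

is finite. This gives a perturbation bound that does not depend on $D$.

**LEMMA 2.5.** *Let $A\succ0$ and $C\succeq0$, let $B$ have full row rank, and let $D\succ0$ be diagonal; then for each $\lambda\in\sigma_0(D)$ there is a $\lambda'\in\sigma(D)$ with*

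$$|1-\lambda/\lambda'|\le\omega_B(\|A\|\,\|C\|)^{1/2}.$$

*Proof.* There are $x$ and $y$ with $Bx=0$, $x^TAx=1$, and $Ax-\lambda Dx=B^Ty$. Premultiplying by $BD^{-1}$ gives $y=(BD^{-1}B^T)^{-1}BD^{-1}Ax$, and so $\|y\|\le\omega_B\|A\|^{1/2}$. Write $x=Nz$. Then $\|z\|_{H(A)}=1$ and $(H(A)-\lambda H(D))z=N^TB^Ty$. For any $z'$, the vector $BNz'$ lies in the range of $C$. The Cauchy–Schwarz inequality and $A\succ0$ therefore give

$$|y^TBNz'|\le(y^TCy)^{1/2}\|z'\|_{H(A)}.$$

Thus $I-\lambda H(A)^{-1}H(D)$ maps $z$ to a vector of $H(A)$-norm at most $\omega_B(\|A\|\|C\|)^{1/2}$. This operator is self-adjoint in the $H(A)$ inner product, and its eigenvalues are the numbers $1-\lambda/\lambda'$. □

## 3. Semidefinite blocks for the case of an exact $G$

If $H(G)=H(A)$, then one iteration suffices. We shall show that every semidefinite diagonal choice may nevertheless need all of the $n-m+p$ iterations that Theorem 2.1 allows.

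**THEOREM 3.1.** *Let $k\ge2$, $0\le p<k$, and $\chi>1$; then there is a problem satisfying A1–A3, with $A\succ0$, $\operatorname{rank}(C)=p$, and $n-m+p=k$, such that*

- *a diagonal $G$ with $k-1$ negative entries satisfies $H(G)=H(A)$ and $\chi(G)\le\chi$,*
- *for every admissible diagonal $D\succeq0$, the $k$ members of $\sigma(D)$ are distinct and $E_{k-1}(D)\ge1/T_{k-1}(a)$.*

*Proof.* Let $\nabla\in\mathbb R^{(k-1)\times k}$ have rows $(e_l-e_{l+1})^T$, and set

$$\Omega=\operatorname{diag}(1,2,\dots,2,1),\qquad J=(a+1)\Omega-\nabla^T\nabla .$$

The matrix $J$ is tridiagonal, with diagonal $a\Omega$ and off-diagonal entries $+1$. Since $\nabla^T\nabla\preceq2\Omega$, we have $J\succeq(a-1)\Omega$. Let $F$ consist of the first $p$ rows of $I_k$, choose $c>1/(a-1)$, and put $Q=c^{-1}F^TF$ and $B_0=[\nabla\ \ {-I}]$. Define

$$B=\begin{bmatrix}\nabla&-I\\ F&0\end{bmatrix},\qquad C=\begin{bmatrix}0&0\\0&cI_p\end{bmatrix},$$

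$$A=\begin{bmatrix}J-Q&0\\0&0\end{bmatrix}+B_0^TB_0,\qquad G=\begin{bmatrix}(a+1)\Omega-Q&0\\0&-I\end{bmatrix}.$$

Here $n=2k-1$ and $m=k-1+p$. Since $J\succ Q$, both $A$ and the leading block of $G$ are positive definite. With $N=[I\ \ \nabla^T]^T$, we obtain $H(A)=H(G)=J$ and $H(G_+)=(a+1)\Omega\preceq\chi J$. This proves the first assertion.

Now let $D\succeq0$ be diagonal and admissible, with last $k-1$ entries $d_1,\dots,d_{k-1}$. The matrix $J-\lambda H(D)$ is tridiagonal, and its off-diagonal entries $1+\lambda d_l$ are at least 1 when $\lambda>0$. Hence the eigenvalues $\lambda_1,\dots,\lambda_k$ of the pencil are simple. Let $u_1,\dots,u_k$ be $J$-orthonormal eigenvectors. Computing the $(1,k)$ entry of $(J-\lambda H(D))^{-1}$ by spectral expansion and by cofactors gives

$$\sum_i\frac{(u_i)_1(u_i)_k}{1-\lambda/\lambda_i}=(J^{-1})_{1k}\,\frac{\prod_l(1+\lambda d_l)}{\prod_i(1-\lambda/\lambda_i)}.$$

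Comparing residues at $\lambda_i$ and using $1+\lambda_id_l\ge1$, we obtain

$$|(J^{-1})_{1k}|\prod_{l\ne i}\frac{\lambda_l}{|\lambda_l-\lambda_i|}\le|(u_i)_1(u_i)_k|.$$

Since $\sum_iu_iu_i^T=J^{-1}$ and $(J^{-1})_{11}=(J^{-1})_{kk}$, the Cauchy–Schwarz inequality yields

$$\Lambda(\sigma(D))\le(J^{-1})_{kk}/|(J^{-1})_{1k}|.\tag{3.1}$$

By the Chebyshev recurrence, the vector with entries $(-1)^{i-1}T_{i-1}(a)$ is annihilated by the first $k-1$ rows of $J$. It is therefore a multiple of $J^{-1}e_k$, and the right-hand side of (3.1) equals $T_{k-1}(a)$. Lemma 2.3 completes the proof. □

Taking $k=j+1$ and using Theorem 2.2, we obtain the worst case exactly.

**COROLLARY 3.2.** *We have $\Phi_j(\nu,1,\chi)=1/T_j(a)$ for $1\le j\le\nu$, and $\Phi_j(\nu,1,\chi)=0$ for $j>\nu$.*

## 4. Semidefinite blocks for the case of an inexact $G$

When $\kappa=1$, each negative entry saves at most one iteration. When $\kappa>1$, Theorem 2.2 leaves room for a saving that grows with $\chi$, and we shall show that this saving occurs. For integers $\nu\ge1$ and $j\ge2$, put

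$$k=2\nu(j+1)(j+2),\qquad\gamma=(2k)^{-\nu^2},\qquad\psi(j)=16j^2\gamma^{-2}(36\nu j\gamma^{-4})^{\nu-1}.$$

For fixed $\nu$, $\psi$ is a polynomial in $j$.

**THEOREM 4.1.** *Let $\nu\ge1$, $j\ge2$, $\kappa>1$, and $\chi\ge\psi(j)$; then there are $A\succ0$, a full rank $B\in\mathbb R^{\nu\times(k+\nu)}$, a diagonal $G$, and $\delta>0$ such that, for every $C\succeq0$ with $\|C\|\le\delta$, assumptions A1–A3 and B1 hold and*

$$E_j^+\ge\min\left\{1-\frac1j,\ (1-\rho^2)\left(\frac{\chi}{\psi(j)}\right)^{\nu}\rho^{\,j}\right\}.\tag{4.1}$$

The construction forces every positive diagonal $D$ to leave $\nu$ small, well separated eigenvalues. A good residual polynomial must then have $\nu$ small roots, and this makes it large on the rest of the spectrum. In the last part of the proof we use the finite propagation speed of tridiagonal matrices, an idea familiar from [7] and [15, section 2.1].

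*Proof.* Set $\Gamma=\chi/\psi(j)\ge1$ and

$$\epsilon_l=\frac2\chi(36\nu j\gamma^{-4})^{l-1},\qquad\Theta=\operatorname{diag}(\epsilon_1,\dots,\epsilon_\nu).$$

Then $\epsilon_1<\dots<\epsilon_\nu=\gamma^2/(8j^2\Gamma)\le\gamma$.

*The constraint matrix.* Let $\phi_1=1$ and $\phi_l=\sqrt2\,T_{l-1}$ for $2\le l\le\nu$. Define $W\in\mathbb R^{k\times\nu}$ and $Q\in\mathbb R^{\nu\times\nu}$ by

$$W_{il}=k^{-1/2}\phi_l\Big(\cos\tfrac{(2i-1)\pi}{2k}\Big),\qquad Q_{il}=\nu^{-1/2}\phi_l\Big(\cos\tfrac{(2i-1)\pi}{2\nu}\Big).$$

By discrete Chebyshev orthogonality, $W^TW=Q^TQ=I$. Put

$$Y=Q(I-\Theta)^{1/2}W^T,\qquad B=[Y\ \ {-I_\nu}],\qquad Z=\begin{bmatrix}I_k\\ Y\end{bmatrix},$$

so that $\|Z\|^2\le2$. Let $W_l$ consist of the first $l$ columns of $W$. We claim that

$$\text{every $l\times l$ submatrix of $ZW_l$ has smallest singular value at least $\gamma$.}\tag{4.2}$$

Since $k/\nu$ is even, the $k+\nu$ angles above are distinct multiples of $\pi/(2k)$ in $(0,\pi)$. Their cosines therefore differ by at least $2\sin^2(\pi/4k)\ge1/(2k^2)$. Consider any $l$ rows of the first $l$ columns of $[W^T\ Q^T]^T$. By Vandermonde's formula, this submatrix has determinant of modulus at least $k^{-l/2}(2k^2)^{-l(l-1)/2}$. Its norm is at most $\sqrt2$, so its smallest singular value is at least $(2k)^{-l^2+l/2}\ge2\gamma$. Finally, $ZW$ differs from $[W^T\ Q^T]^T$ by at most $\epsilon_\nu\le\gamma$ in norm, which proves (4.2).

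*The matrices $G$ and $A$.* Let $J$ be the tridiagonal matrix of order $j+1$ with diagonal entries $(\kappa+1)/2$ and off-diagonal entries $-(\kappa-1)/4$, so that $I\prec J\prec\kappa I$. Let $\widehat J\in\mathbb R^{k\times k}$ be the direct sum of $2\nu(j+2)$ copies of $J$. With $\Pi=I-WW^T$, set

$$G=\begin{bmatrix}I_k&0\\0&-I_\nu\end{bmatrix},\qquad R=\begin{bmatrix}\Pi(\widehat J-I)\Pi&0\\0&0\end{bmatrix}.$$

Then $Z^TGZ=\Pi+W\Theta W^T\succeq(2/\chi)I$ and $Z^TG_+Z=I$, so both hypotheses of Lemma 2.4 hold. Take $A$ and $\delta$ from that lemma, and decrease $\delta$ until $\omega_B(\|A\|\delta)^{1/2}\le1/2$. Assumptions A1–A3 and B1 now hold, and

$$Z^TAZ=\Pi\widehat J\Pi+W\Theta W^T .$$

*The small eigenvalues.* Let $D\succ0$ be diagonal, with entries $d_1\ge d_2\ge\cdots$ after sorting. Let $\lambda_1\le\lambda_2\le\cdots$ be the members of $\sigma_0(D)$. We shall show that

$$\frac{\gamma^2\epsilon_l}{6d_l}\le\lambda_l\le\frac{\epsilon_l}{\gamma^2d_l},\qquad1\le l\le\nu.\tag{4.3}$$

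If $u=W_lc$, then $u^TZ^TAZu\le\epsilon_l\|c\|^2$. Applying (4.2) to the rows that carry $d_1,\dots,d_l$ gives $u^TZ^TDZu\ge d_l\gamma^2\|c\|^2$. The upper bound follows from the Courant–Fischer theorem.

For the lower bound, let $Zu$ vanish in the rows that carry $d_1,\dots,d_{l-1}$; this imposes $l-1$ linear conditions. Write $u=W_{l-1}c+u'$ with $W_{l-1}^Tu'=0$. By (4.2), $\gamma\|c\|\le\sqrt2\|u'\|$, and hence $\|u\|^2\le3\gamma^{-2}\|u'\|^2$. Thus

$$u^TZ^TDZu\le2d_l\|u\|^2\le6d_l\gamma^{-2}\|u'\|^2,\qquad u^TZ^TAZu\ge\epsilon_l\|u'\|^2,$$

which completes the proof of (4.3).

It follows that $\lambda_{l+1}\ge6\nu j\lambda_l$ for $l<\nu$. Lemma 2.5 provides $\lambda_l'\in\sigma(D)\cap[2\lambda_l/3,2\lambda_l]$. The set $S=\{\lambda'_1,\dots,\lambda'_\nu\}$ has consecutive ratios at least $2\nu j$. With $\zeta=1/(2\Gamma d_\nu)$, Lemma 2.3 and (4.3) give

$$E_{\nu-1}(S)\ge1-\frac1{2j},\qquad\max S\le\frac{\zeta}{2j^2}.\tag{4.4}$$

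*Polynomials with few small roots.* Let $\deg q\le j$ and $q(0)=1$. Factor $q=q_1q_2$ with $q_1(0)=q_2(0)=1$, where $q_1$ contains exactly the complex roots of modulus at most $\zeta$. Both factors are real. If $\deg q_1<\nu$, then (4.4) yields

$$\max_{\sigma(D)}|q|\ge\Big(1-\frac1{2j^2}\Big)^j\max_S|q_1|\ge\Big(1-\frac1{2j}\Big)^2\ge1-\frac1j .$$

*Polynomials with many small roots.* Suppose instead that $\deg q_1\ge\nu$. Then

$$|q_1(\lambda)|\ge(2\Gamma-1)^\nu\ge\Gamma^\nu\qquad\text{for }\lambda\ge1/d_\nu.\tag{4.5}$$

Call a diagonal block of $\widehat J$ *light* if the corresponding block $D_c$ of $D$ has no entry greater than $d_\nu$. All but at most $\nu-1$ blocks are light. For a light block, $M=D_c^{-1}J$ is self-adjoint in the $J$ inner product and has no eigenvalue below $1/d_\nu$.

Let $g=J^{-1}e_1$. For $1\le i\le j$, the vector $M^ig=M^{i-1}D_c^{-1}e_1$ is supported on the first $i$ coordinates. Hence $e_{j+1}^Tq_2(M)g=(J^{-1})_{j+1,1}$. The last column of $J^{-1}$ is proportional to $(\rho^{-i}-\rho^i)_{i=1}^{j+1}$, and $\|g\|_J^2=(J^{-1})_{11}=(J^{-1})_{j+1,j+1}$. The Cauchy–Schwarz inequality and (4.5) therefore give

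$$\frac{\|q(M)g\|_J}{\|g\|_J}\ge\Gamma^\nu\frac{(J^{-1})_{1,j+1}}{(J^{-1})_{j+1,j+1}}\ge\Gamma^\nu(1-\rho^2)\rho^{\,j}.\tag{4.6}$$

It remains to transfer (4.6) to the saddle point problem. Let $\widehat D$ be the leading $k\times k$ block of $D$. Let $u^{(0)}\in\mathbb R^k$ be a multiple of $g$ on each light block and zero elsewhere, and put $u^{(i)}=(\widehat D^{-1}\widehat J)^iu^{(0)}$. There are more than $2\nu(j+1)$ light blocks, so the multiples can be chosen, not all zero, to satisfy

$$W^Tu^{(i)}=W^T\widehat Ju^{(i)}=0,\qquad0\le i\le j .$$

Let $x^{(i)}$ be $u^{(i)}$ followed by $\nu$ zeros. Then $Bx^{(i)}=0$ for $i\le j$, and $Ax^{(i)}$ is $\widehat Ju^{(i)}$ followed by $\nu$ zeros. Writing $x^{(i)}=Nz^{(i)}$, we obtain $H(A)z^{(i)}=H(D)z^{(i+1)}$ for $i<j$. Moreover, the $H(A)$-norm of any combination of $z^{(0)},\dots,z^{(j)}$ equals the $\widehat J$-norm of the same combination of the $u^{(i)}$. Consequently,

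$$\max_{\sigma(D)}|q|\ge\frac{\|q(H(D)^{-1}H(A))z^{(0)}\|_{H(A)}}{\|z^{(0)}\|_{H(A)}}=\frac{\|q(\widehat D^{-1}\widehat J)u^{(0)}\|_{\widehat J}}{\|u^{(0)}\|_{\widehat J}}.$$

Applying (4.6) to each light block gives the second term of (4.1). □

**COROLLARY 4.2.** *Fix $\nu\ge1$, $\kappa>1$, and $0<\tau<1$; then, as $\chi\to\infty$, the least $j$ for which $\Phi_j(\nu,\kappa,\chi)\le\tau$ is*

$$\frac{\nu\log\chi}{\log(1/\rho)}+O(\log\log\chi).$$

*This remains true if the supremum defining $\Phi_j$ is restricted to problems with $A\succ0$, $m=\nu$, and $C$ of any prescribed rank $p\le\nu$.*

*Proof.* Theorem 2.2 gives the upper bound, with remainder $O(1)$. For the lower bound, fix $c>\nu\deg\psi$ and let

$$j=\lfloor(\nu\log\chi-c\log\log\chi)/\log(1/\rho)\rfloor.$$

Then $\chi^\nu\rho^{\,j}\ge(\log\chi)^c$ and $\psi(j)=O((\log\chi)^{\deg\psi})$. For large $\chi$, Theorem 4.1 applies and both terms in (4.1) exceed $\tau$. Since $\Phi_j$ is nonincreasing in $j$, the result follows. □

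Thus, to leading order in the worst case, optimizing over all semidefinite diagonal matrices is no better than deleting the negative entries of $G$.

## 5. Semidefinite blocks for the case of prescribed $B$ and $C$

We shall now show that the phenomenon does not depend on a special choice of constraints. We make the following assumptions.

**C1** After a permutation of its columns, $B=[B_1\ \ B_2]$ with $B_1\in\mathbb R^{m\times m}$ nonsingular.

**C2** Some row of $B_1^{-1}B_2$ has $h\ge2$ nonzero entries.

We take $Z=\begin{bmatrix}-B_1^{-1}B_2\\ I\end{bmatrix}$. If $C=0$ and C1 holds but C2 fails, then negative entries are useless. Indeed, $Z^TGZ$ is then diagonal for every diagonal $G$, and an admissible $G$ has the same reduced matrix as $\operatorname{diag}(0,Z^TGZ)\succeq0$.

**THEOREM 5.1.** *Assume that C1 and C2 hold, and let $r=\lceil(h-1)^2/(2n)\rceil$; then for every $C\succeq0$, $\kappa>1$, and $0<\tau<1$ there is an $A\succ0$ such that*

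- *an admissible diagonal $G$ with exactly one negative entry has $\sigma(G)\subset[1,\kappa]$,*
- *$E_r^+\ge\tau$.*

The proof uses a parameter count of the kind that gives the Ledermann bound in factor analysis [18]. We apply it separately at each scale that occurs among the entries of $D$.

*Proof.* Let $v_1^T,\dots,v_n^T$ be the rows of $Z$, where $v_1^T$ corresponds to the row in C2. Let $V$ be the $h$-dimensional coordinate subspace on which $v_1$ is supported. Choose $w\in V$ with the same sign pattern as $v_1$, such that $v_1^Tw=1$ and such that $v_i^Tw=0$ only when $v_i\perp V$. This is possible because finitely many hyperplanes cannot cover an open orthant of $V$.

There is a diagonal $\Delta\succ0$ with $\Delta w=v_1$. By the Cauchy–Schwarz inequality, $K_0=\Delta-v_1v_1^T$ is positive semidefinite with nullspace $\operatorname{span}(w)$. Consider the symmetric matrices $K$ with

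$$Kw=0,\qquad K_0\prec K\prec\kappa K_0\ \text{ on }w^\perp.\tag{5.1}$$

They form a nonempty open subset of $\{K=K^T:Kw=0\}$. For such a $K$ and $0<\epsilon<1$, put

$$G=\operatorname{diag}(\epsilon-1,0_{m-1},\Delta),\qquad R=\operatorname{diag}(0_m,K-K_0).$$

Then $Z^T((\kappa-1)G-R)Z=\kappa K_0-K+(\kappa-1)\epsilon v_1v_1^T\succ0$. Lemma 2.4 provides $A\succ0$ with

$$Z^TAZ=K+\epsilon v_1v_1^T$$

and establishes the first assertion for small $C$. We must now choose $K$ and $\epsilon$.

*The choice of $K$.* Consider an ordered partition $I_1,\dots,I_L$ of $\{1,\dots,n\}$ and positive weights $\hat d_1,\dots,\hat d_n$. Set $n_s=|I_s|$ and

$$U_s=\{u:v_i^Tu=0\text{ for }i\in I_1\cup\dots\cup I_{s-1}\},\qquad M_s=\sum_{i\in I_s}\hat d_iv_iv_i^T .$$

Thus $U_1=\mathbb R^{n-m}$ and $U_{L+1}=\{0\}$. Let $s_*$ be the last index with $w\in U_{s_*}$. By the choice of $w$, we have $V\subset U_{s_*}$. For $s\ge s_*$, let $r_s$ be the number of distinct positive finite eigenvalues of the pencil $K-\mu M_s$ restricted to $U_s$. We claim that almost every $K$ in (5.1) satisfies

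$$\sum_{s\ge s_*}r_s\ge r\quad\text{for all partitions and all weights.}\tag{5.2}$$

Write $U_s=U_{s+1}\oplus Y_s$ for $s>s_*$, and $U_{s_*}=U_{s_*+1}\oplus Y_{s_*}\oplus\operatorname{span}(w)$. The dimensions $k_s=\dim Y_s$ satisfy $k_s\le n_s$ and $\sum_{s\ge s_*}k_s\ge h-1$. Levels with $k_s=0$ may be ignored. The nullspace of $M_s$ in $U_s$ is $U_{s+1}$, and $Kw=0$. Eliminating the $U_{s+1}$ component, and also the $w$ component when $s=s_*$, therefore leaves a pencil $\widetilde K-\mu\widetilde M$ of positive definite Schur complements of order $k_s$. Its eigenvalues are the ones being counted.

The matrix $\widetilde K$ depends only on $K$. The map $K\mapsto\widetilde K$ has surjective derivative, as is seen by varying the $Y_s$ block, so preimages of null sets are null. The matrix $\widetilde M$ depends only on the $n_s$ weights in $I_s$, and it is smooth and homogeneous of degree one in them.

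Suppose that the eigenvalues have multiplicities $b_1,\dots,b_{r_s}$. Then $\widetilde K=\widetilde M^{1/2}X\widetilde M^{1/2}$, where $X$ is symmetric with these multiplicities. Such matrices $X$ form a manifold of codimension $\sum_i b_i(b_i+1)/2-r_s$ [21]. A common scale of the weights can be absorbed into $X$, so they contribute $n_s-1$ parameters. The resulting matrices $\widetilde K$ thus form a null set unless

$$n_s-1\ge\sum_i\frac{b_i(b_i+1)}2-r_s\ge\frac{k_s^2}{2r_s}+\frac{k_s}2-r_s.\tag{5.3}$$

There are finitely many partitions, levels, and multiplicity patterns, so we may fix a $K$ for which (5.3) always holds. If $r_s\le k_s/2$, then (5.3) gives $r_s\ge k_s^2/(2n_s)$. If $r_s>k_s/2$, the same inequality follows from $k_s\le n_s$. Summing and using the Cauchy–Schwarz inequality gives $\sum r_s\ge(h-1)^2/(2n)$, which proves (5.2).

*The choice of $\epsilon$.* We claim that there is an $\epsilon\in(0,1)$ with the following property: for every diagonal $D\succ0$, some set $S\subset\sigma_0(D)$ of $r+1$ points has consecutive ratios at least $1+\epsilon$ and satisfies $\Lambda(S)\le\tau^{-1/2}$.

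If not, take a sequence of counterexamples $(\epsilon,D)$ with $\epsilon\to0$. Pass to a subsequence along which all ratios of the entries $d_i$ of $D$ converge in $[0,\infty]$. This gives a partition $I_1,\dots,I_L$ and scales $\beta_s$ such that $\beta_{s+1}/\beta_s\to0$ and $d_i/\beta_s\to\hat d_i\in(0,\infty)$ for $i\in I_s$. For $s\ge s_*$ and fixed $\mu>0$,

$$Z^TAZ-\frac\mu{\beta_s}Z^TDZ=K-\mu M_s-\mu\sum_{i\in I_1\cup\dots\cup I_{s-1}}\frac{d_i}{\beta_s}v_iv_i^T+o(1).$$

The sum has nullspace $U_s$, and its nonzero eigenvalues tend to infinity. The block of this matrix on $U_s^\perp$ is therefore eventually negative definite, and its Schur complement tends to $(K-\mu M_s)|_{U_s}$. If this limit is nonsingular, then the number of members of $\sigma_0(D)$ below $\mu/\beta_s$ eventually equals $\dim U_s^\perp$ plus the number of negative eigenvalues of the limit. The latter number jumps whenever $\mu$ passes an eigenvalue $\hat\mu$ counted by $r_s$. Hence $\sigma_0(D)$ contains a point $(\hat\mu+o(1))/\beta_s$ for each such $\hat\mu$.

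By (5.2), we obtain points $s_1<\dots<s_r$ of $\sigma_0(D)$ whose consecutive ratios stay away from 1, and $\beta_{s_*}s_1$ stays away from 0. The smallest member $s_0$ of $\sigma_0(D)$ satisfies

$$s_0\le\frac{\epsilon}{w^TZ^TDZw}=o(1/\beta_{s_*}),$$

because $w^TM_{s_*}w>0$. Thus $s_0/s_1\to0$. The first term of $\Lambda(\{s_0,\dots,s_r\})$ then tends to 1 and all the others tend to 0. This contradiction proves the claim.

*The regularization.* Fix this $\epsilon$, and hence $A$. By Lemma 2.5, each such set $S$ has a counterpart $S'\subset\sigma(D)$ whose points differ from those of $S$ by a relative amount $O(\|C\|^{1/2})$, uniformly in $D$. Since consecutive ratios in $S$ are at least $1+\epsilon$, every factor in $\Lambda$ also changes by a uniformly small relative amount. For small $\|C\|$ we thus have $\Lambda(S')\le1/\tau$, and Lemma 2.3 gives $E_r^+\ge\tau$.

For arbitrary $C$, choose $t>0$ so small that both assertions hold for $(A,B,tC)$. Since $tX+B^TC^+B=t(X+B^T(tC)^+B)$ for every $X$, they hold for $(tA,B,C)$ with $G$ replaced by $tG$. □

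*Example 5.1 (generic constraints).* For almost every $B$ with $1\le m\le n-2$, we have $h=n-m$. In particular, a single constraint with no zero coefficient gives $r\ge n/2-2$.

*Example 5.2 (grid constraints).* Let $B$ be the node–arc incidence matrix of a $g\times g$ grid, $g\ge3$, with one row deleted. Divide the nodes into two interlocking combs. The first consists of the first column and the interior columns of the odd rows, and the second consists of the remaining nodes. Each comb induces a tree. Join the two trees by one arc, and let the resulting spanning tree define $B_1$. Every remaining arc runs between the combs, so the row of $B_1^{-1}B_2$ belonging to the joining arc has no zero entry. Hence $h=n-m=(g-1)^2$, and $r\sim n/8$ as $g\to\infty$.

## 6. Conclusions

We have compared indefinite diagonal $(1,1)$ blocks in constraint preconditioners with the best semidefinite diagonal blocks. When the indefinite block is exact on the reduced space, each negative entry saves at most one projected conjugate gradient iteration, and this is attained. When it is inexact, each entry can save asymptotically $\log\chi/\log(1/\rho)$ iterations as $\chi\to\infty$, and no more. For generic constraints with $m/n$ bounded away from 1, a single negative entry can save a number of iterations proportional to $n$, for any $C\succeq0$ and a suitable $A$.

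These are worst-case results in exact arithmetic. The matrices $A$ are constructed for the purpose, and the right-hand side that attains a bound may depend on the preconditioner. We have not determined the best value of $r$ in Theorem 5.1, nor how much of the advantage survives when the semidefinite block may have off-diagonal entries.
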